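# Tight bounds for minimum bottleneck generalized matching on trees and on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *minimum bottleneck generalized matching problem*, a population divided into treatment classes must be cut into blocks. Each block needs a prescribed number of points in total and from each class, and the largest block diameter is to be minimized. Mestre and Stier Moses gave a 2-approximation, which is optimal for arbitrary metrics and extends to blocks that must span a matroid. We determine how far this factor can be improved on trees and on the line, assuming P ≠ NP and that the number of classes is part of the input.

On tree metrics it cannot be improved: for every $\epsilon>0$ the problem is NP-hard to approximate within $2-\epsilon$, even if each block only needs one point of each class. On the line the best possible factor is exactly $4/3$. We prove that every smaller factor is NP-hard, and we give a $4/3$-approximation that also handles any matroid given by an independence oracle.

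## 1 Introduction

To compare treatments in an observational study, one groups similar units into blocks and makes the comparison inside each block. This requires every block to hold enough units from every treatment class. Sävje *et al.* [13] formulated the search for such blocks as a bottleneck clustering problem and gave a 4-approximation. Mestre and Stier Moses [10] improved the factor to 2, and obtained the same factor when each block must span a matroid. A lower bound of Higgins *et al.* [7] shows that 2 is optimal unless P = NP, even when the only requirement is a minimum block size.

That lower bound concerns arbitrary metrics. In practice similarity is often much simpler. Units are commonly compared through a single number, such as the propensity score [12], and a hierarchical classification of the units gives a tree metric. When only the block size is constrained, such structure helps a great deal: the problem can be solved exactly on the line [2, 9], and it has a polynomial time approximation scheme (PTAS) on trees [8, 9]. One might expect the same with treatment classes, since in general metrics they do not change the approximation factor.

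Our main contribution is to show that this expectation fails, and to find the exact approximation thresholds on trees and on the line. The table gives the best factors attainable in polynomial time if P ≠ NP. The bold entries are proved here, with the number of classes being part of the input.

| Requirement on each block | Line | Tree metrics | All metrics |
|---|---|---|---|
| Minimum size | 1 | PTAS | 2 |
| Minimum size and treatment quotas | **4/3** | **2** | 2 |
| Spanning a matroid | **4/3** | **2** | 2 |

For trees the upper bound is that of [10], so their algorithm is already optimal there. For the line both bounds are new.

### 1.1 Related work

Clustering with a minimum cluster size is known as *$r$-gather* [1]. The work closest to ours is that of Kumabe and Maehara [8, 9], who show that it is NP-hard on spiders and give a PTAS on trees. Their hardness proof uses choices subject to nested deadline constraints, and constraints of this kind also appear in our Section 4. In view of their PTAS, the size constraint alone cannot yield a constant gap on trees. Van Dijk *et al.* [6] solve the variant with connected clusters exactly on trees. In the Euclidean plane, Zeng *et al.* [14] prove hardness of approximation with a factor of about $1.93$ for the diameter objective. We know of no earlier constant-factor hardness for generalized matching on trees, no NP-hardness on the line, and no factor below 2 for the matroid version on the line.

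Our algorithm takes two ideas from [10]: guessing the optimal value, and finding disjoint bases by matroid intersection. Our reduction for trees starts from the Baby PCP theorem of Barto and Kozik [3]. We convert it into a promise satisfiability problem using the long code of Bellare *et al.* [4]. This step uses standard techniques, and Brandts *et al.* [5] study related promise problems.

## 2 Formal problem definition and notation

An instance consists of a set $V$ of $n$ points with a metric $d$, a partition of $V$ into classes $T_1,\dots,T_k$, and a vector $(b_0,b_1,\dots,b_k)$ of non-negative integers with $b_0\ge\sum_{j=1}^k b_j$ and $b_0\ge1$. A set $M\subseteq V$ is *feasible* if $|M|\ge b_0$ and $|M\cap T_j|\ge b_j$ for all $j\in[k]$. We assume that $V$ is feasible. A partition of $V$ is feasible if all its parts, called *blocks*, are feasible. Its *cost* is the largest diameter of a block, and $\mathrm{opt}$ is the least cost of a feasible partition.

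In the *matroid version* we have an independence oracle for a matroid of positive rank on $V$, and a set is feasible if it contains a base. This includes the previous problem [10, Lemma 1].

Our points sit at *locations*, which are vertices of an edge-weighted tree or real numbers. Several points may share a location. This is only a convenience: separating them by a tiny amount, with short pendant edges or small shifts, changes all costs by an arbitrarily small amount.

## 3 Tree metrics

In this section we show that the factor 2 cannot be improved on trees.

**Theorem 1.** *For every $\epsilon>0$, it is NP-hard to approximate minimum bottleneck generalized matching on tree metrics within $2-\epsilon$. This holds even for the vector $(k,1,\dots,1)$, where $k$ is part of the input.*

### 3.1 A promise problem

Fix a set $\Lambda$ of $q\ge2$ labels. A *formula* has a set of variables and a set of clauses. A *clause* $C$ consists of a nonempty set $X_C$ of variables and a label $C(x)\in\Lambda$ for each $x\in X_C$. An assignment of labels to the variables *hits* $C$ if it agrees with $C$ on some variable of $X_C$. It *extends* $C$ if it agrees with $C$ on all of $X_C$.

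**Lemma 1.** *For every fixed $q\ge 2$, it is NP-hard to distinguish the following cases.*

- *Yes: some assignment hits every clause.*
- *No: every assignment extends some clause.*

*Proof.* We use the Baby PCP theorem [3, Theorem 3], which also follows from the hardness of Label Cover [11]. It says that for every $r$ there is a finite alphabet $\Sigma$ with the following property. Given a graph with a relation $R_{uw}\subseteq\Sigma^2$ on each edge $uw$, it is NP-hard to distinguish between these cases:

1. There are values $\sigma_u\in\Sigma$ with $(\sigma_u,\sigma_w)\in R_{uw}$ for every edge.
2. For all lists $L_u\subseteq\Sigma$ of size at most $r$, some edge has $(L_u\times L_w)\cap R_{uw}=\emptyset$.

Take $r=q-1$. Create a variable $(u,f)$ for each vertex $u$ and each function $f:\Sigma\to\Lambda$. If $\beta$ assigns labels to all variables of $u$, let
$$L_u(\beta)=\{\sigma\in\Sigma : f(\sigma)\ne\beta(u,f)\text{ for all } f\}.$$
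This list has at most $q-1$ elements. Otherwise some $f$ maps it onto $\Lambda$, and so maps one of its elements to $\beta(u,f)$.

For each edge $uw$, make a clause of every assignment $C$ to the variables of $u$ and $w$ for which $(L_u(C)\times L_w(C))\cap R_{uw}=\emptyset$. This gives a constant number of clauses per edge.

In case 1, assign $f(\sigma_u)$ to $(u,f)$. If this failed to hit a clause $C$ of the edge $uw$, we would have $\sigma_u\in L_u(C)$ and $\sigma_w\in L_w(C)$, contrary to the definition of $C$. In case 2, let $\beta$ be any assignment. The lists $L_u(\beta)$ fail on some edge $uw$, so the restriction of $\beta$ to the variables of $u$ and $w$ is a clause. □

### 3.2 Description of the reduction

Fix $h\ge2$ and take a formula with labels $\Lambda=\{0,1\}^h$. Each variable becomes a binary tree of depth $h$. A solution of cost 2 will be able to pass points up to the root along any one chosen root-to-leaf path. A solution of cost almost 4 has much more freedom, but in each binary tree there will be a path along which it cannot do so.

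**The tree.** A *node* is a pair $u=(x,s)$, where $x$ is a variable and $s$ is a binary string of length at most $h$. It is a *root* if $s$ is empty and a *leaf* if $|s|=h$. If $|s|<h$, it is *internal* and has children $u0=(x,s0)$ and $u1=(x,s1)$. We add a symbol $*$, which we regard as the parent of all roots.

Each node $u$ has two locations, a *port* $v_u$ and an *anchor* $p_u$. There is one more anchor $p_*$. The edges are as follows.

- A central vertex $o$ is joined to $p_*$, and to the port of every root, by edges of length 1.
- For an internal node $u=(x,s)$, let $\eta_u=2^{-|s|}$. A new vertex $o_u$ is joined to $v_u$ and $p_u$ by edges of length $\eta_u$, and to $v_{u0}$ and $v_{u1}$ by edges of length $2-\eta_u$.
- For a leaf $u$, an edge of length 2 joins $v_u$ to $p_u$.

Put $\Delta=4-2^{2-h}$. We need three facts about distances.

- **(D1)** If $u$ is internal and $c$ is a child of $u$, then $d(v_u,v_c)=d(p_u,v_c)=2$ and $d(v_u,p_u)\le2$.
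- **(D2)** If the children of $u$ are internal, then $d(p_{u0},p_{u1})=2\big((2-\eta_u)+\eta_u\big)=4$. If they are leaves, then $d(v_{u0},v_{u1})=4-2\eta_u=\Delta$.
- **(D3)** If $w$ is internal or $w=*$, and $u\ne w$ is a node, then $d(p_w,v_u)\ge2$.

For (D3), observe that distinct ports are at least 2 apart. The first port on a path leaving $p_w$ is either $v_w$ or the port of a child of $w$, and the latter is at distance 2 from $p_w$.

**The points.** One class $T_*$ has a point at every anchor. There is also a class $T_C$ for every clause $C$. Call $(x,s)$ a *$C$-node* if $x\in X_C$ and $s$ is a prefix of $C(x)$, possibly all of it. The class $T_C$ consists of the following points:

1. for each $C$-node $u$, a point at $v_u$;
2. for each internal node $u$ that is not a $C$-node, a point at $v_{u0}$ and a point at $v_{u1}$;
3. for each leaf $u$, a point at $p_u$.

We refer to these as points of type 1, 2 and 3. Every block must contain a point of every class. For fixed $h$ the instance has polynomial size.

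### 3.3 Correctness of the reduction

**Lemma 2.** *If some assignment $\alpha$ hits every clause, then $\mathrm{opt}\le2$.*

*Proof.* For each internal node $u=(x,s)$ select a child $u^+$. If $s$ is a prefix of $\alpha(x)$, select the child whose string is again a prefix of $\alpha(x)$. Otherwise select either child.

We build one block for $*$ and one for each node, each inside a prescribed region. The region of $*$ consists of $p_*$ and the ports of the roots. The region of an internal node $u$ is $\{v_u,p_u,v_{u^+}\}$, and that of a leaf $u$ is $\{v_u,p_u\}$. The regions have diameter 2 and cover all occupied locations.

Each block takes the point of $T_*$ at its anchor. For a clause $C$, choose $x\in X_C$ with $\alpha(x)=C(x)$ and distribute $T_C$ as follows.

- The block of $*$ takes the type 1 point at the port of the root of $x$.
- An internal $C$-node $u$ of the variable $x$ takes the type 1 point at $v_{u^+}$. This point exists because $u^+$ is a $C$-node.
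- An internal $C$-node $u$ of another variable takes the type 1 point at $v_u$.
- Any other internal node $u$ takes its type 2 point at $v_{u^+}$.
- A leaf takes its type 3 point.

No point is taken twice, and every block is now feasible. Each remaining point joins any block whose region contains it. □

**Lemma 3.** *If every assignment extends some clause, then $\mathrm{opt}\ge\Delta$.*

*Proof.* Suppose a feasible partition has cost less than $\Delta$. Let $M_w$ be the block containing the point of $T_*$ at $p_w$.

For each variable $x$ we choose a path $u_0,\dots,u_h$ from its root to a leaf. Since $d(p_*,p_{u_0})=4$, we have $M_{u_0}\ne M_*$. For $i<h-1$, by (D2) we can choose a child $u_{i+1}$ of $u_i$ with $M_{u_{i+1}}\ne M_{u_i}$. Again by (D2), we can choose the leaf $u_h$ so that $M_{u_{h-1}}$ has no point at $v_{u_h}$. Let $\beta(x)$ be the string of $u_h$.

The assignment $\beta$ extends some clause $C$. The $C$-nodes are then exactly the nodes on the paths chosen for the variables in $X_C$. Let $W$ consist of $*$ and the internal $C$-nodes, so that $|W|=h|X_C|+1$.

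The blocks $M_w$ with $w\in W$ are pairwise distinct. For a parent and its child this holds by construction. If $w$ is a more distant ancestor of $w'$, the path from $p_w$ to $p_{w'}$ passes through the ports of a child and a grandchild of $w$, so its length is at least 4. If $w$ and $w'$ belong to different variables, the path passes through $o$, and both anchors are at distance at least 3 from $o$.

We now check which points of $T_C$ a block $M_w$ with $w\in W$ can contain.

First take a point of type 2 or 3, created for a node $u$. It is at distance 2 from $v_u$. Neither $u$ nor any descendant of $u$ is in $W$, so the path from $p_w$ to this point passes through $v_u$. By (D3) the path has length at least 4, and the point is not in $M_w$.

Next take the type 1 point of a leaf $C$-node with parent $u$. It is not in $M_u$, by the choice of the leaf. For any other $w\in W$, the path from $p_w$ to this point passes through $v_u$ and has length at least 4 by (D1) and (D3).

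Only the type 1 points of internal $C$-nodes remain. There are $|W|-1$ of them, and each of the $|W|$ blocks needs one. This is a contradiction. □

By Lemmas 1–3, it is NP-hard to distinguish $\mathrm{opt}\le2$ from $\mathrm{opt}\ge4-2^{2-h}$. Choosing $h$ with $2^{1-h}<\epsilon$ proves Theorem 1.

## 4 A lower bound on the line

The previous construction depends on branching. On the line we instead require each block to contain one additional point, which may come from any class.

**Theorem 2.** *For points at integer locations on the line and the vector $(k+1,1,\dots,1)$, where $k$ is part of the input, it is NP-hard to distinguish $\mathrm{opt}\le3$ from $\mathrm{opt}\ge4$. Hence approximating the problem on the line within any factor below $4/3$ is NP-hard.*

### 4.1 Description of the reduction

We reduce from Vertex Cover. Let the graph have vertex set $[N]$ and edges $e_1,\dots,e_m$, with $m\ge1$. We ask for a cover of size at most $\kappa$, where $1\le\kappa<N$.

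**The slots.** We lay out intervals $[z_0,z_1],\dots,[z_{L-1},z_L]$, called *slots*, starting at $z_0=0$. From left to right they are:

1. $N-\kappa$ *left sinks*;
2. for each vertex $i$, three slots: a *plain* slot, the *switch* of $i$, and another plain slot;
3. groups $G_1,\dots,G_m$ of *right sinks*, with $|G_c|=\kappa$ for $c<m$ and $|G_m|=1$.

Switches have length 2 and all other slots have length 3. We call the locations $z_l$ *ports*. The *anchor* $p_l$ of slot $l$ is $z_{l-1}+2$ if the slot immediately follows a switch, and $z_{l-1}+1$ otherwise. In either case, the only ports at distance less than 4 from $p_l$ are $z_{l-1}$ and $z_l$.

A switch $[z_{l-1},z_l]$ has a *left depot* $z_{l-1}-1$ and a *right depot* $z_l+1$. The two depots are at distance 4. They lie inside the neighboring plain slots and are not anchors.

**Three auxiliary classes.** Each slot places one point at each of its two ports. Such a point at $z_l$ belongs to $T_{\rm even}$ or $T_{\rm odd}$, according to the parity of $l$. A class $T_{\rm fill}$ has one point at the anchor of each sink and two points at every other anchor.

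**Tokens.** Each vertex $i$ owns several *tokens*. A token has a *range*, which is a run of consecutive slots with the switch of $i$ at one end. The slot at the other end is its *far end*. Define
$$f_i(c)=m-c+|e_c\cap\{i\}|\quad\text{for }c\in[m],\qquad f_i(m+1)=0.$$
This function is non-increasing. Vertex $i$ owns one *left token*, whose far end is the first slot. For each $c\in[m]$ it also owns $f_i(c)-f_i(c+1)$ *right tokens* whose far end is the last sink of $G_c$. Thus exactly $f_i(c)$ of its tokens reach $G_c$.

Each token $\tau$ has its own class $T_\tau$, consisting of:

- a point at each port shared by two slots of the range;
- a point at the anchor of the far end;
- a point at the anchor of each slot outside the range;
- a *spare* point, placed at the owner's left depot if $\tau$ is a right token, and at its right depot if $\tau$ is a left token.

Let $k$ be the total number of classes, and use the vector $(k+1,1,\dots,1)$. The instance has polynomial size.

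### 4.2 Correctness of the reduction

**Lemma 4.** *If the graph has a vertex cover of size at most $\kappa$, then $\mathrm{opt}\le3$.*

*Proof.* Let $X$ be a cover of size exactly $\kappa$. We build one block per slot. Each block stays inside its slot, except that the switch of $i$ may use its left depot if $i\in X$ and its right depot if $i\notin X$. All diameters are then at most 3.

Assign to each sink a distinct token whose range contains it. The left sinks receive the $N-\kappa$ left tokens of the vertices outside $X$. The right sinks receive right tokens of vertices in $X$, greedily in the order $G_m,\dots,G_1$. This succeeds because for every $c$,
$$\sum_{i\in X}f_i(c)\ \ge\ \kappa(m-c)+1\ =\ |G_c\cup\dots\cup G_m|.$$

Each block takes the even and odd points placed by its slot, and all points at its anchor. Now let $\tau$ be a token with range $l_1,\dots,l_\rho$, listed from the switch to the far end. Let $w_j$ be its point at the port between $l_j$ and $l_{j+1}$.

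If $\tau$ is unassigned, give $w_j$ to $l_j$ for all $j<\rho$, and give the spare to the plain slot containing it. If $\tau$ is assigned to the sink $l_r$, give the spare to $l_1$, give $w_j$ to $l_{j+1}$ for $j<r$, and give $w_j$ to $l_j$ for $r\le j<\rho$.

Every block now contains every class. A sink has two points from the class of its assigned token, and every other block has two points of $T_{\rm fill}$. So all blocks have at least $k+1$ points. □

**Lemma 5.** *If $\mathrm{opt}<4$, then the graph has a vertex cover of size at most $\kappa$.*

*Proof.* Take a feasible partition of cost less than 4. A block with a point at $p_l$ must obtain its even and odd points from $z_{l-1}$ and $z_l$. It therefore has no point at another anchor. So there are at least $L$ blocks.

The classes $T_{\rm even}$ and $T_{\rm odd}$ have $L$ points each. Hence there are exactly $L$ blocks $M_1,\dots,M_L$, each with exactly one even and one odd point, and $M_l$ contains all points at $p_l$. As locations are integers and $M_l$ has points at both ends of slot $l$, it lies inside that slot. The only exception is that the block of a switch may also use one of its two depots.

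Call a token *active* if its spare is in the block of its owner's switch. Consider a token $\tau$ whose range has $\rho$ slots. Apart from the spare, the blocks of these slots can reach only $\rho$ points of $T_\tau$, and each block needs one. Among these blocks, only that of the owner's switch can reach the spare. So at most one of them has two points of $T_\tau$, and none does unless $\tau$ is active. A sink outside the range can reach just one point of $T_\tau$.

The block of a sink has exactly one point from each auxiliary class. Since it has at least $k+1$ points, it has two points from the class of some token. We thus obtain an injection that sends each sink to an active token whose range contains it.

Let $X$ be the set of vertices that own an active right token. Their left tokens are inactive, since a block cannot use both depots. The $N-\kappa$ left sinks need distinct active left tokens, so $|X|\le\kappa$. Counting the sinks in $G_c\cup\dots\cup G_m$ gives
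$$\kappa(m-c)+1\ \le\ \sum_{i\in X}f_i(c)\ =\ |X|(m-c)+|X\cap e_c|.$$
Therefore $X$ meets every edge $e_c$. □

Lemmas 4 and 5 prove Theorem 2.

### 4.3 The additional point is necessary

The requirement used in Theorem 1 is easy on the line.

**Proposition 1.** *On the line, instances with $b_0=\sum_{j=1}^k b_j$ can be solved exactly in polynomial time.*

*Proof.* Let $P$ be the set of occupied locations and let $g$ be a candidate cost. We look for non-negative integers $y_t$, for $t\in P$, where $y_t$ is the number of blocks placed in the window $[t,t+g]$. We require
$$\sum_{t\in P\cap[p-g,\,p]}y_t\ge1\qquad\text{and}\qquad\sum_{t\in P\cap[a,\,a']}y_t\le\left\lfloor\frac{|T_j\cap[a,a'+g]|}{b_j}\right\rfloor$$
for all $p\in P$, all $a\le a'$ in $P$, and all $j\in[k]$ with $b_j>0$.

A feasible partition of cost at most $g$ gives a solution, by counting blocks according to their leftmost location. Conversely, take a solution $y$. The union of any set of its windows splits into disjoint intervals of the form $[a,a'+g]$. The second family of constraints therefore gives Hall's condition for supplying each window with $b_j$ points of $T_j$. The first family lets us place all remaining points.

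Every constraint sums consecutive variables, so the system is totally unimodular and can be solved by linear programming. We try all distances between points, including 0, as values of $g$. □

## 5 A matching algorithm on the line

We now show that the constant in Theorem 2 is the right one, even with a matroid constraint.

**Theorem 3.** *There is a polynomial time $4/3$-approximation algorithm for the matroid version of minimum bottleneck generalized matching on the line, with the matroid given by an independence oracle.*

We first check whether grouping the points by location is feasible, which settles the case $\mathrm{opt}=0$. Otherwise, as in [10], it suffices to give a routine with a parameter $g>0$. The routine must either fail or return a feasible partition of cost at most $4g/3$, and it must not fail when $g\ge\mathrm{opt}$. We run it for every positive distance $g$ between points and keep the best result. By scaling, assume from now on that $g=3$.

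The difficulty is that overlapping blocks compete for points, so a choice made at one end of a long run of blocks can matter at the other end. The routine follows such a run from left to right. At each step, either the run can be cut, or the position of the next optimal block is known to within 1.

### 5.1 Description of the parametrized routine

Let $P$ be the set of occupied locations. Call intervals $J_1,\dots,J_i$ *packable* if there are pairwise disjoint bases $B_1,\dots,B_i$ with $B_j$ located in $J_j$.

We can test this, and find the bases, by matroid intersection. Make a copy $(v,j)$ of each point $v$ in $J_j$. The first matroid requires the points chosen for each $j$ to be independent. The second allows at most one copy of each point. The intervals are packable exactly when some common independent set has size $i\cdot\operatorname{rank}(V)$.

**Partial solutions.** A *partial solution* is a collection of pairs $(B,I)$, where $I$ is a closed interval of length 4, $B$ is a base located in $I$, and the bases are pairwise disjoint. It is *complete* if its intervals cover $V$. In that case, adding each unused point to a base whose interval contains it gives a feasible partition of cost at most 4.

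A partial solution *opens* $a\in P$ if all its bases lie in $(-\infty,a)$ and its intervals cover all points in $(-\infty,a-1)$.

**Chains.** A *chain* is a sequence $s_1<\dots<s_i$ in $P$ such that $s_{j+1}\le s_j+3$ for all $j<i$, and $s_{j+1}>s_j+2$ for $3\le j<i$. It is *valid* if the intervals
$$J_j=\begin{cases}[s_j,s_j+3]&\text{if } j\le3\text{ or } j=i,\\ [s_j,s_j+4]&\text{if } 3<j<i\end{cases}$$
are packable.

Let $B_1,\dots,B_i$ be the bases of a valid chain, and let $S$ be a partial solution that opens $s_1$. The *extension* of $S$ by the chain adds the pair $(B_1,[s_1-1,s_1+3])$ and the pairs $(B_j,[s_j,s_j+4])$ for $2\le j\le i$. The new bases lie in $[s_1,\infty)$, so the result is again a partial solution. The spacing conditions on a chain give two properties.

- **(E1)** All bases of the extension lie in $(-\infty,s_i+3]$.
- **(E2)** The extension covers all points in $(-\infty,s_i+3]$. If $i\ge2$, it covers all points in $(-\infty,s_i+4]$.

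**The scan.** For each $a\in P$ the routine stores at most one partial solution $S_a$ that opens $a$. Initially it stores only the empty solution, at $\min P$. It then scans $P$ from left to right. When it reaches a location $a$ with a stored solution, it does the following.

1. Generate all valid chains of length at most 3 that start at $a$.
2. Grow each generated chain of length 3 greedily. Given $s_1,\dots,s_i$, append the smallest $s\in P\cap(s_i+2,s_i+3]$ for which the longer chain is valid. Stop when there is none. Every intermediate chain counts as generated.
3. For each generated chain, form the extension of $S_a$. If it is complete, return the resulting partition. Otherwise store it at every location that it opens and that has no stored solution yet.

Bases are nonempty, so the locations opened in step 3 lie to the right of $a$. If the scan ends without a complete solution, the routine fails.

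### 5.2 Correctness of the parametrized routine

Any partition returned is feasible and has cost at most 4. It remains to prove the following.

**Lemma 6.** *If $\mathrm{opt}\le3$, the routine does not fail.*

*Proof.* Enclose each optimal block in the window $[t,t+3]$ that starts at its leftmost location. Keep an inclusion-minimal subfamily of these windows that covers $V$, and let their left ends be $t_1<t_2<\cdots$. These windows are packable, and $t_1=\min P$. Also
$$t_{j+2}>t_j+3,\tag{1}$$
since otherwise window $j+1$ would be covered by its two neighbors.

Suppose the routine fails. Consider the last $t_j$ at which a solution is ever stored. Discard the earlier windows and renumber so that this location is $t_1$. The remaining windows cover all points in $[t_1,\infty)$. No extension formed by the routine is complete, and none opens any of $t_2,t_3,\dots$.

We show by induction on $i$ that $t_i$ exists and that the routine generates a chain $s_1,\dots,s_i$, along with all its prefixes, such that
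$$s_j=t_j\ \text{ for } j\le\min(i,3),\qquad s_j\le t_j\le s_j+1\ \text{ for all } j\le i.\tag{2}$$
As there are finitely many windows, this is a contradiction. For $i=1$ take the chain consisting of $t_1$. Now assume the claim for $i$.

By (E1), (E2) and (2), the extension by $s_1,\dots,s_i$ covers all points up to $t_i+3$, and its bases contain no point beyond $t_i+3$. It is not complete, so $t_{i+1}$ exists. If $t_{i+1}>t_i+3$, then no point lies strictly between these two values, and the extension opens $t_{i+1}$. Hence
$$t_{i+1}\le t_i+3.\tag{3}$$
If $i\le2$, it follows that $t_1,\dots,t_{i+1}$ is a valid chain. It is generated in step 1, and the induction step is done.

Let $i\ge3$. For $2\le j\le i$, properties (E1) and (E2) show that the extension by $s_1,\dots,s_j$ opens every location of $P$ in $(s_j+3,s_j+5]$. Therefore
$$t_{i+1}\notin(s_j+3,\,s_j+5]\qquad\text{for }2\le j\le i.\tag{4}$$

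We apply (4) twice. By (2) and (3) we have $t_{i+1}\le s_i+4$, so (4) with $j=i$ gives $t_{i+1}\le s_i+3$. By (1) and (2) we have $t_{i+1}>s_{i-1}+3$, so (4) with $j=i-1$ gives $t_{i+1}>s_{i-1}+5\ge s_i+2$. Thus
$$s_i+2<t_{i+1}\le s_i+3.$$

So $s_1,\dots,s_i,t_{i+1}$ is a chain. By (2), its $j$-th interval contains $[t_j,t_j+3]$ for every $j\le i+1$, which makes it valid. Step 2 therefore appends some $s_{i+1}$ with $s_i+2<s_{i+1}\le t_{i+1}$. Finally, $t_{i+1}\le s_i+3<s_{i+1}+1$, so (2) holds for $i+1$. □

### 5.3 Time complexity

There are $O(n^3)$ chains of length at most 3. While one chain is grown, the intervals $(s_i+2,s_i+3]$ are disjoint, so each location is tested at most once. The routine thus solves $O(n^4)$ matroid intersection problems, each on $O(n^2)$ elements. It is called for $O(n^2)$ values of $g$. This completes the proof of Theorem 3.

## 6 Conclusion

Assuming P ≠ NP, the factor 2 of Mestre and Stier Moses is optimal on tree metrics, and on the line it can be lowered to $4/3$ and no further. In both cases an arbitrary matroid has the same threshold as ordinary treatment quotas. Both reductions use a number of classes that grows with the input, so they give no lower bound for a fixed number of treatments. Our algorithm for the line is designed to establish the threshold, and it would be useful to reach $4/3$ with a running time suited to large studies.
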